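\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}

\title{Every finite level of the NPA hierarchy can miss\\ almost a full secret bit in the CHSH scenario}
\author{Claude}
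\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pakhunov [arXiv:2607.13762] and Chaturvedi [arXiv:2607.14569] proved that no
finite level of the Navascu\'es--Pironio--Ac\'in hierarchy is exact in the
CHSH scenario. The errors they found are small and disappear uniformly as the
level grows. We show that for device-independent randomness the worst-case
error does not decrease with the level at all, and is the largest possible. We
give explicit quantum behaviours $P_t$, $0<t\le\frac14$, with two binary
measurements per party. Every realization of $P_t$ contains a maximally
entangled qubit pair with probability $1-t$, and the best quantum adversary
guesses an outcome with probability exactly $\frac{1+t}2$. Level $k$, given the
complete statistics, allows guessing probability $1-O(k^2t^2)$. Hence at every
level the supremum, over quantum behaviours, of the uncertified min-entropy of
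one outcome is one bit. The estimate is sharp: for $k\ge10$ the guessing error
that level $k$ certifies for Alice's first measurement is
$\Theta(\min\{1,k^2t^2\})$. On the same family, the standard fixed-level bounds
on von Neumann entropy and negativity become trivial as $t\to0$, while the true
values tend to their maxima. If Bob has a third setting, each level certifies
exactly zero randomness for some outcome that is arbitrarily close to a
perfect secret bit. The proofs are analytic and use no machine computation.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question}

Let $\cQ$ be the set of quantum behaviours of the $(2,2,2)$ Bell scenario and
$\cQ_k$ its level-$k$ relaxation in the Navascu\'es--Pironio--Ac\'in (NPA)
hierarchy~\cite{NPA}. Answering a question of Gigena et al.~\cite{Gigena},
Pakhunov~\cite{Pak} and, independently, Chaturvedi~\cite{Chat} showed that
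$\cQ_k\ne\cQ$ for every $k$. In the form given in~\cite{Pak}, the doubly-tilted
CHSH functional at small distance $s$ from the critical tilt has a quantum
advantage of order $s^3$, whereas level $k$ allows at least $g_ks^2$, with
$g_k>0$.

How large can the failure of a finite level be? For normalized Bell values it
has to be small, because the compact sets $\cQ_k$ decrease to $\cQ$. Moreover,
the optimal states in~\cite{Pak,Chat} are nearly product, so they have little
randomness or entanglement to lose. One might therefore expect that a
sufficiently high level certifies the randomness of every behaviour in this
scenario to within, say, a hundredth of a bit. We show that no level achieves
any uniform accuracy better than the trivial one bit.

The standard measure of randomness is the guessing probability given the full
statistics~\cite{NPS,BSS}. Write $\cC_k$ for the cone of unnormalized level-$k$
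moment functionals. For a behaviour $P$ and an observable
$O\in\{A_0,A_1,B_0,B_1\}$, put
\begin{equation}\label{eq:G}
G_k(P,O)=\max\Bigl\{L^+\bigl(\tfrac{1+O}2\bigr)+L^-\bigl(\tfrac{1-O}2\bigr):
\ L^\pm\in\cC_k,\ \ L^++L^-\text{ has behaviour }P\Bigr\}.
\end{equation}
With quantum functionals in place of $\cC_k$ one obtains $G_Q(P,O)$, the best
probability with which a quantum adversary $E$ predicts the outcome of $O$. On
$\cQ$ we have $\frac12\le G_Q\le G_k\le1$, and $G_k$ decreases pointwise to
$G_Q$. Level $k$ certifies $-\log_2G_k$ bits of min-entropy.

Our example is a maximally entangled pair that occasionally fails. For
$0<t\le\frac14$ define acute angles $a,b$ by
\[
\tan a=\lam:=\tfrac12t^3,\qquad \tan b=t .
\]
Let $S_t$ be the behaviour of $\Phi=(|00\ra+|11\ra)/\sqrt2$ under the
measurements
\begin{equation}\label{eq:meas}
A_0=\sigma_z,\quad A_1=\cos2a\,\sigma_z+\sin2a\,\sigma_x,\qquad
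B_0=\sigma_z,\quad B_1=\cos2b\,\sigma_z+\sin2b\,\sigma_x .
\end{equation}
Let $D$ be the deterministic behaviour $(A_0,A_1,B_0,B_1)=(-1,-1,-1,+1)$, and
set
\[
P_t\;=\;(1-t)\,S_t+t\,D\;\in\;\cQ .
\]

\begin{theorem}[Main]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all
$0<t\le\frac14$ and all $O\in\{A_0,A_1,B_0,B_1\}$.
\begin{enumerate}
\item[(i)] $G_Q(P_t,O)=\frac{1+t}2$. Every quantum realization of $P_t$ has
conditional entropy $H(O|E)\ge1-t$ and negativity at least $\frac{1-t}2$.
\item[(ii)] For every level $k\ge1$,\quad $1-G_k(P_t,O)\le Ck^2t^2$.
\item[(iii)] For every level $k\ge10$,\quad
$1-G_k(P_t,A_0)\ge\frac1{4000}\min\{1,k^2t^2\}$.
\end{enumerate}
In particular, for every finite $k$,
\[
\sup_{P\in\cQ}\bigl(G_k(P,O)-G_Q(P,O)\bigr)=\tfrac12,\qquad
\sup_{P\in\cQ}\ \log_2\frac{G_k(P,O)}{G_Q(P,O)}=1 .
\]
\end{theorem}

The outcomes of $A_0$ and $B_0$ always agree under $P_t$, so by (i) the
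Devetak--Winter key rate~\cite{DW} is at least $1-t$. By (ii) and (iii),
certifying a small fixed amount of this randomness takes level $\Theta(1/t)$.
Section~\ref{sec:assembly} extends the failure to the usual relaxations of
entropy and negativity, to open sets of behaviours, and to the maximal
violation of a single Bell inequality. It also shows that with one more setting
the certified randomness can be exactly zero. In all these statements the bad
behaviour depends on the level, as pointwise convergence requires.

\subsection{The external inputs}

We use two classical facts about polynomials~\cite{BE}. The first is Markov's
inequality: $\|g'\|\le2d^2\|g\|$ for $\deg g\le d$, in the supremum norm on
$[0,1]$. The second is the Fej\'er--Riesz theorem: a real Laurent polynomial of
degree $d$ that is nonnegative on the unit circle equals $q(\zeta^{-1})q(\zeta)$
for a real polynomial $q$ of degree at most $d$. From quantum information we
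use concavity of conditional entropy, and the fact that local operations do not
increase the average negativity~\cite{VW}. We also use that $\cQ$ is the convex
hull of the two-qubit behaviours and hence compact~\cite{Masanes,Chat}. The
non-exactness theorems of~\cite{Pak,Chat} are not used.

\subsection{The proof chain}

\begin{enumerate}
\item \textbf{Reduction} (Section~\ref{sec:setup}). On the face
$\la A_0B_0\ra=1$, a moment functional is described by three functionals on
polynomials in two commuting variables. Positivity reduces to four quadratic
inequalities.
\item \textbf{Structural laws} (Section~\ref{sec:laws}). A certificate with a
denominator determines all quantum realizations of $P_t$. A Fej\'er kernel
gives a measure that controls polynomials of degree $k$ at scale $k^{-2}$.
\item \textbf{The witness} (Section~\ref{sec:witness}). From that measure and
one derivative we build a level-$k$ functional $W$ with nearly deterministic
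outcomes. Together with three deterministic strategies it reproduces $P_t$
exactly.
\item \textbf{The matching certificate} (Section~\ref{sec:cert}).
Cauchy--Schwarz inequalities localized by the same kernel show that the
guessing error of this decomposition is optimal up to a constant factor.
\item \textbf{Assembly} (Section~\ref{sec:assembly}). We deduce
Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:mechanism} then
relates the example to the Choi--Lam form.
\end{enumerate}

\subsection{Relation to prior work}

The closest results are those of~\cite{Pak,Chat}. From~\cite{Pak} we take the
primal strategy of making a signed functional feasible at a finite level by
adding enough positive mass. Mixing a large relative overshoot with a
deterministic point, as we do in Corollary~\ref{cor:robust}(b), is an idea
from~\cite{Chat}. Wang~\cite{Wang} studies randomness in a different hierarchy,
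whose certificates condition on one party's question. Given the CHSH value, he
finds a worst-case error $\Theta(k^{-4})$, which tends to zero. Fej\'er
functionals and the scale $k^{-2}$ already appear in his proofs. Chaturvedi and
Paw\l owski~\cite{CP} compare the finite levels with information causality. In
a larger scenario, Fanizza et al.~\cite{Fanizza} found a game whose value no
level attains. We know of no earlier example in the minimal scenario in which
the additive error of a device-independent bound stays away from zero as the
level grows.

On the quantum side, $S_t$ is one of the known self-tests of the
singlet~\cite{WWS}, and perfect key from arbitrarily weak nonlocality is due
to~\cite{WBC,Farkas}. Flat faces of $\cQ$ that join a nonlocal point to
deterministic ones were studied in~\cite{Goh,BB}, and the normal cones at the
nonlocal extreme points are constructed in~\cite{WXR}. We derive directly the
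one face that we need. The main contribution is the analysis of the finite
levels on it.

\section{Setup}\label{sec:setup}

\subsection{Levels, behaviours, central coordinates}

Let $\cA$ be the real $\ast$-algebra generated by self-adjoint involutions
$A_0,A_1,B_0,B_1$ with $[A_x,B_y]=0$. Let $\cA_k$ be the span of the words of
length at most $k$. The cone $\cC_k$ consists of the linear maps
$L:\cA_{2k}\to\R$ with $L(f^\ast)=L(f)$, and with $L(f^\ast f)\ge0$ for
$f\in\cA_k$. Allowing complex moments does not change~\eqref{eq:G}, since one
can take real parts. The \emph{behaviour} of $L$ is its restriction to
$\cB=\Span\{1,A_x,B_y,A_xB_y\}$, and $\cQ_k$ is the set of these behaviours with
$L(1)=1$.

Our witness will be positive on the larger span $\cA_{k,k}$ of words with at
most $k$ letters \emph{per party}. We call such a functional \emph{locally
$k$-positive}. A \emph{quantum realization} consists of a unit vector
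$\psi\in\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_E$ and involutions on
the first two factors, in arbitrary dimension. Deterministic behaviours are
identified with characters of $\cA$. Besides $D$ we need $D_+$ and $D_-$, for
which all four outcomes are $+1$ and $-1$ respectively.

Write $\bar z=1-z$ throughout, and define
\[
u=\tfrac14(A_0-A_1)^2,\qquad X_A=\tfrac14(A_1-A_0A_1A_0),
\]
with $v$ and $X_B$ defined likewise for Bob. The element $u$ is central, its
spectrum in any realization lies in $[0,1]$, and
\begin{equation}\label{eq:rel}
X_A^\ast=X_A,\qquad X_AA_0=-A_0X_A,\qquad X_A^2=u\bar u,\qquad
A_1=(1-2u)A_0+2X_A .
\end{equation}
Put $T=X_AX_B$ and $\Omega=T^2=u\bar uv\bar v$. For signs $\alpha,\beta$ let
$\Pi_{\alpha\beta}=\frac14(1+\alpha A_0)(1+\beta B_0)$, and abbreviate
$\Pi_+=\Pi_{++}$, $\Pi_-=\Pi_{--}$, $\Pi=\Pi_++\Pi_-$. Then
$T\Pi_\pm=\Pi_\mp T$.

\begin{lemma}[normal form]\label{lem:normal}
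The sixteen elements $X_A^iX_B^j\Pi_{\alpha\beta}$, $i,j\in\{0,1\}$, form a
basis of $\cA$ over $\R[u,v]$. The coefficients of an element of $\cA_{k,k}$
have degree at most $k$ in each variable.
\end{lemma}

\begin{proof}
It suffices to treat one party. With $\zeta=A_1A_0$, the reduced words are
$\zeta^m$ and $\zeta^mA_0$, $m\in\mathbb Z$, and length at most $k$ implies
$|m|\le k$. We have $4u=2-\zeta-\zeta^{-1}$ and $4X_AA_0=\zeta-\zeta^{-1}$.
Splitting into parts even and odd under $\zeta\mapsto\zeta^{-1}$ writes a
Laurent polynomial of degree at most $k$ uniquely as
$g(u)+(\zeta-\zeta^{-1})h(u)$, with $\deg g,\deg h\le k$. So
$1,A_0,X_A,X_AA_0$ is a basis over $\R[u]$. Now replace $1,A_0$ by
$\frac12(1\pm A_0)$.
\end{proof}

\subsection{The aligned face}

To a functional $L$ we attach three functionals on polynomials $g(u,v)$,
\begin{equation}\label{eq:Lambda}
\Lambda_\pm(g)=L(g\Pi_\pm),\qquad \Lambda_0(g)=L(gT\Pi_+)=L(gT\Pi_-),
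\end{equation}
defined whenever the arguments lie in the domain of $L$. The last equality
holds because $(gT\Pi_+)^\ast=gT\Pi_-$.

Call $L$ \emph{aligned} if $L(f)=L(\Pi f\Pi)$ for all $f\in\cB$. This holds
whenever $L\in\cC_k$, $k\ge4$, and $L(A_0B_0)=L(1)$. Indeed, $L$ then vanishes
on the projection $1-\Pi$, and Cauchy--Schwarz applies to both terms of
$f-\Pi f\Pi=f(1-\Pi)+(1-\Pi)f\Pi$. For aligned $L$, the
relations~\eqref{eq:rel} give
\begin{align*}
L(1)=L(A_0B_0)&=(\Lambda_++\Lambda_-)(1),&
L(A_0)=L(B_0)&=(\Lambda_+-\Lambda_-)(1),\\
L(A_1B_0)&=(\Lambda_++\Lambda_-)(1-2u),& L(A_1)&=(\Lambda_+-\Lambda_-)(1-2u),\\
L(A_0B_1)&=(\Lambda_++\Lambda_-)(1-2v),& L(B_1)&=(\Lambda_+-\Lambda_-)(1-2v),
\end{align*}
and $L(A_1B_1)=(\Lambda_++\Lambda_-)(1-2u-2v)+4\chi$, where
\[
\chi:=(\Lambda_++\Lambda_-)(uv)+2\Lambda_0(1).
\]
Thus the seven numbers $\Lambda_\pm(1),\Lambda_\pm(u),\Lambda_\pm(v),\chi$ are
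linear coordinates on aligned behaviours.

Put $u_0=\sin^2a$, $v_0=\sin^2b$ and $\omega=\sqrt{\Omega(u_0,v_0)}$. Directly
from the definitions,
\begin{equation}\label{eq:sizes}
u_0<v_0\le t^2,\qquad \frac{\omega}{v_0}\le\frac\lam t=\frac{t^2}2,\qquad
\frac{u_0}{\omega}=\frac{\lam(1+t^2)}t\le t^2 .
\end{equation}
The realization~\eqref{eq:meas} has $\Lambda_\pm(g)=\frac12g(u_0,v_0)$ and
$\Lambda_0(g)=\frac\omega2g(u_0,v_0)$. For $D$ the only nonzero functional is
$\Lambda_-(g)=g(0,1)$, and for $D_\pm$ it is $\Lambda_\pm(g)=g(0,0)$. It is
convenient to rescale $P_t$ to $\widehat P_t=S_t+\tau D$, where $\tau=t/(1-t)$.
The coordinates of $\widehat P_t$ are
\begin{equation}\label{eq:data}
\Lambda_+(1,u,v)=\tfrac12(1,u_0,v_0),\qquad
\Lambda_-(1,u,v)=\tfrac12(1,u_0,v_0)+\tau(1,0,1),\qquad \chi=u_0v_0+\omega .
\end{equation}

By a \emph{splitting} of $\Omega$ we mean one of the four pairs
\[
(w,w')=(1,\Omega),\quad(v\bar v,u\bar u),\quad(u\bar u,v\bar v),\quad(\Omega,1).
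\]
For $g,h\in\R[u,v]$ we associate with them, in this order, the elements
\begin{equation}\label{eq:F}
F=g\Pi_++hT\Pi_-,\quad gX_B\Pi_++hX_A\Pi_-,\quad gX_A\Pi_++hX_B\Pi_-,\quad
gT\Pi_++h\Pi_- .
\end{equation}
In each case $F^\ast F=wg^2\Pi_++ghT\Pi+w'h^2\Pi_-$, so that
\begin{equation}\label{eq:form}
L(F^\ast F)=\Lambda_+(wg^2)+2\Lambda_0(gh)+\Lambda_-(w'h^2).
\end{equation}

\begin{lemma}[four forms]\label{lem:four}
Let $\Lambda_+,\Lambda_-,\Lambda_0$ be linear functionals on $\R[u,v]$. Suppose
that the right side of~\eqref{eq:form} is nonnegative for all four splittings
and all $g,h$ of degree at most $k$ in each variable. Then the three
functionals arise through~\eqref{eq:Lambda} from an aligned, locally
$k$-positive functional $L$ on $\cA$.
\end{lemma}

\begin{proof}
Define $L$ by~\eqref{eq:Lambda} on the multiples of $\Pi_\pm$ and $T\Pi_\pm$,
and as zero on the multiples of the other twelve basis elements. The adjoint
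permutes the basis, fixes $\Pi_\pm$ and exchanges $T\Pi_+$ with $T\Pi_-$. Hence
$L(f^\ast)=L(f)$. The map $f\mapsto\Pi f\Pi$ fixes these four basis elements
and kills the other twelve, so $L(f)=L(\Pi f\Pi)$ on all of $\cA$. Therefore
\[
L(f^\ast f)=\sum_{\alpha,\beta}L(F_{\alpha\beta}^\ast F_{\alpha\beta}),\qquad
F_{\alpha\beta}=\Pi_{\alpha\beta}f\,\Pi .
\]
Each $F_{\alpha\beta}$ consists of two terms of the normal form of $f$ and has
one of the shapes~\eqref{eq:F}. For $f\in\cA_{k,k}$ every summand is therefore
nonnegative.
\end{proof}

\section{The structural laws}\label{sec:laws}

\subsection{The rigidity law}

We first find an inequality on the aligned face that is tight at $P_t$. Set
\[
r=\frac{(t-\lam)^2}{(1+\lam^2)(1+t^2)},\qquad
p=\frac{t(t-\lam)(1+\lam t)}{(1+t^2)^2},
\]
and define polynomials $f_\pm(u,v)$ by
\begin{align*}
\lam t\,f_+&=p\,t^2\,u\bar v+(1-r)\lam^2\,\bar uv+(r-p)\,uv,\\
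\lam t\,f_-&=r\lam^2t^2\,\bar u\bar v+(1-r-p)\,t^2\,u\bar v+p\,uv .
\end{align*}

\begin{lemma}\label{lem:amgm}
The polynomials $f_\pm+uv$ are affine. On $[0,1]^2$ we have $f_\pm\ge0$, with
$f_+$ vanishing only at $(0,0)$ and $f_-$ only at $(0,1)$. On the same square
$\Delta:=f_+f_--\Omega\ge0$, with zeros exactly at $(0,0)$, $(0,1)$ and
$(u_0,v_0)$. Finally, $f_\pm(u_0,v_0)=\omega$.
\end{lemma}

\begin{proof}
Substitution gives
\[
(1+t^2)p-(1+\lam^2)r=\lam(t-\lam),\qquad (1+t^2)p+t^2(1+\lam^2)r=t(t-\lam).
\]
These identities say that $uv$ has coefficient $-1$ in $f_+$ and in $f_-$.

Next, $0<p<r\le t^2$. The middle inequality is equivalent to
$\lam+2\lam t^2+\lam^2t+\lam^3t^2<t^3$, that is, to
$\frac12+t^2+\frac14t^4+\frac18t^8<1$. So all six coefficients in the
definition of $f_\pm$ are positive. This gives the claims about the sign and
zeros of $f_\pm$. It also gives the claim about $\Delta$ on the boundary of the
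square, where $\Omega=0$.

In the interior put $\xi=u/(\lam^2\bar u)$ and $\eta=v/(t^2\bar v)$. Then
$f_\pm=\lam t\,\bar u\bar v\,\varphi_\pm$ and
$\Omega=(\lam t\,\bar u\bar v)^2\xi\eta$, where
\begin{equation}\label{eq:phi}
\varphi_+=p\,\xi+(1-r)\eta+(r-p)\xi\eta,\qquad
\varphi_-=r+(1-r-p)\xi+p\,\xi\eta .
\end{equation}
The weighted arithmetic--geometric mean inequality gives
$\varphi_+\ge\xi^r\eta^{1-p}$ and $\varphi_-\ge\xi^{1-r}\eta^p$. Hence
$\varphi_+\varphi_-\ge\xi\eta$. Equality holds exactly when $\xi=\eta=1$, which
is the point $(u_0,v_0)$. There $f_\pm=\lam t\,\bar u_0\bar v_0=\omega$.
\end{proof}

For aligned $L$ define
\begin{equation}\label{eq:I}
\cI=\Lambda_+(f_+)+\Lambda_-(f_-)-2\Lambda_0(1)
=\Lambda_+(f_++uv)+\Lambda_-(f_-+uv)-\chi .
\end{equation}
The second expression shows that $\cI$ is a linear function of the behaviour.
By Lemma~\ref{lem:amgm},
\begin{equation}\label{eq:Ivalues}
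\cI(S_t)=\cI(D)=\cI(D_+)=0,\qquad \cI(D_-)=r\lam t>0 .
\end{equation}

\begin{theorem}[rigidity law]\label{thm:rigid}
Every quantum realization with $\la A_0B_0\ra=1$ has $\cI\ge0$. If $\cI=0$,
then $\psi=\psi_S+\psi_D+\psi_0$, where the three vectors lie in the joint
eigenspaces of $(u,v)$ for $(u_0,v_0)$, $(0,1)$ and $(0,0)$. Moreover:
\begin{enumerate}
\item on the first eigenspace, up to local unitaries, the observables are those
of~\eqref{eq:meas} tensored with identities, and $\psi_S=\Phi\otimes\psi'$;
\item on $\psi_D$ and $\psi_0$ the observables take the deterministic values
$D$ and $D_+$.
\end{enumerate}
If the behaviour is $P_t$, then $\|\psi_S\|^2=1-t$, $\|\psi_D\|^2=t$ and
$\psi_0=0$. If it is $S_t$, then $\psi=\psi_S$.
\end{theorem}

\begin{proof}
We have $\Pi\psi=\psi$ and $\cI=\la\psi,M\psi\ra$ for the self-adjoint element
$M=f_+\Pi_++f_-\Pi_--T\Pi$. Let $M'=f_-\Pi_++f_+\Pi_-+T\Pi$. Then
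$M+M'=(f_++f_-)\Pi$, and $T\Pi_\pm=\Pi_\mp T$ gives $M'M=\Delta\Pi$. The
central element $f_++f_-$ is strictly positive on $[0,1]^2$, so in every
realization
\begin{equation}\label{eq:rational}
M=\frac{M^2+\Delta\Pi}{f_++f_-}\;\succeq\;0 .
\end{equation}
If $\cI=0$, it follows that $M\psi=0$ and $\Delta\psi=0$. The second equation
and the spectral theorem for $(u,v)$ give the decomposition of $\psi$. Since
$u$ and $v$ are central, each component is fixed by $\Pi$ and killed by $M$.

At $(0,1)$ we have $X_A=X_B=0$, so $A_1=A_0$, $B_1=-B_0$, and $M$ is a positive
multiple of $\Pi_+$. This forces the values $D$. At $(0,0)$ the same argument
forces $D_+$.

On the eigenspace $u=u_0$ of $\mathcal H_A$, the operators $A_0$ and
$X_A/\sqrt{u_0\bar u_0}$ are anticommuting involutions. They therefore act as
$\sigma_z$ and $\sigma_x$ on a qubit factor, and $A_1$ is as in~\eqref{eq:meas}
by~\eqref{eq:rel}. The same holds for Bob. On the joint eigenspace
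$M=\omega(1-\sigma_x\otimes\sigma_x)\Pi$. Thus $\psi_S$ is fixed by
$\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$, which means
$\psi_S=\Phi\otimes\psi'$.

Finally, $\la u\ra=u_0\|\psi_S\|^2$ and
$\la v\ra=v_0\|\psi_S\|^2+\|\psi_D\|^2$ are determined by the behaviour. This
gives the stated norms.
\end{proof}

\subsection{The resolution law}

For $n\ge1$ and $z=\sin^2\theta$, consider the normalized Fej\'er kernel
\[
J_n(z)=\Bigl(\frac{\sin n\theta}{n\sin\theta}\Bigr)^2
=\frac1{n^2}\sum_{i,j=1}^n\cos2(i-j)\theta .
\]
It is a polynomial of degree $n-1$ in $z$, and on $[0,1]$ it satisfies
\begin{equation}\label{eq:fejer}
0\le J_n\le1,\qquad zJ_n\le n^{-2},\qquad 1-J_n\le\tfrac13n^2z .
\end{equation}
For the last bound, average $1-\cos2m\theta\le2m^2z$ over $m=i-j$; the mean of
$(i-j)^2$ is $(n^2-1)/6$.

\begin{lemma}[resolution law]\label{lem:measure}
There is an absolute constant $K\ge1$ with the following property. For every
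$k\ge1$ there is a probability measure $\mu$ on $[0,1]$, with mean
$\rho\ge1/(Kk^2)$, such that for all real polynomials $g$ of degree at most $k$
and all $z_0\in[0,k^{-2}]$,
\[
\int g^2\,d\mu\ge\frac{g(z_0)^2}K,\qquad
\int z\bar z\,g^2\,d\mu\ge\frac{\rho\,g(z_0)^2}K,\qquad
\int g^2\,d\mu\ge\frac{\rho^2g'(0)^2}K .
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. Let $J=J_k$ and
$d\mu=Z^{-1}J^4\,dz$, with $Z$ the normalizing constant. By~\eqref{eq:fejer},
$J\ge\frac23$ on $[0,k^{-2}]$ and $J\le\min\{1,(k^2z)^{-1}\}$ on $(0,1]$. Hence
$Z\asymp k^{-2}$ and $\int_0^1zJ^4\,dz\asymp k^{-4}$, so $\rho\asymp k^{-2}$.

The polynomial $q=gJ^2$ has degree at most $3k$, so Markov's inequality gives
$\|q'\|\le18k^2\|q\|$. Thus $|q|\ge\frac12\|q\|$ on a subinterval of $[0,1]$ of
length $\ell=1/(36k^2)$. The integral of $z\bar z$ over any such interval is at
least $\ell^2/4$. It follows that
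\[
\int g^2\,d\mu\gtrsim\|q\|^2,\qquad
\int z\bar z\,g^2\,d\mu\gtrsim k^{-2}\|q\|^2 .
\]
On the other hand, $|g(z_0)|\le\frac94\|q\|$. Since $J(0)=1$ and
$|J'(0)|\le k^2/3$, also $|g'(0)|=|q'(0)-2q(0)J'(0)|\le19k^2\|q\|$. These
estimates give the three inequalities.
\end{proof}

\section{The witness}\label{sec:witness}

Fix $k\ge1$, take $K,\mu,\rho$ from Lemma~\ref{lem:measure}, and assume in this
section that
\begin{equation}\label{eq:range}
kt\le\frac1{4K^3}.
\end{equation}
Then $v_0\le k^{-2}$ and $\rho\ge2t^2\ge2v_0$.

\subsection{The closed form}

\begin{definition}\label{def:W}
Put
\[
\delta=\frac{u_0}{v_0},\qquad m=\frac{K^3v_0}\rho,\qquad
\gamma=\frac\omega2-\frac{u_0(\rho-v_0)}4,
\]
and for $g\in\R[u,v]$ define
\begin{align*}
\Lambda_+(g)&=\frac{1-\delta}2\,g(0,v_0)
+\frac{u_0}{2\rho}\iint g(u,v)\,d\mu(u)\,d\mu(v),\\
\Lambda_-(g)&=\frac{(1-\delta)u_0}2\,\partial_ug(0,v_0)
+\frac{\delta u_0}{2\rho}\int g(u,v_0)\,d\mu(u)+m\int g(0,v)\,d\mu(v),\\
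\Lambda_0(g)&=\gamma\,g(0,v_0).
\end{align*}
\end{definition}

The derivative is the signed part of the construction. It supplies almost all
of the observed moment $\Lambda_-(u)=u_0/2$, but adds nothing to the
probability $\Lambda_-(1)$ of the outcome $-1$.

\begin{theorem}[the witness is feasible]\label{thm:witness}
Under~\eqref{eq:range}, the functionals of Definition~\ref{def:W} arise from an
aligned, locally $k$-positive functional $W$ on $\cA$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:witness}}

By~\eqref{eq:sizes} we have $u_0\le\omega$, so $\gamma\ge0$. Also
$\rho-v_0\ge t^2\ge2\omega/v_0$, so $\gamma\le(1-\delta)\omega/2$. Therefore
\begin{equation}\label{eq:gamma}
\gamma^2\;\le\;\tfrac14(1-\delta)^2u_0v_0\bar v_0\;\le\;\tfrac14u_0v_0 .
\end{equation}
Let $g,h$ have degree at most $k$ in each variable, and write $g_0=g(0,v_0)$,
$h_0=h(0,v_0)$ and $h_1=\partial_uh(0,v_0)$. The cross term
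of~\eqref{eq:form} is $2\gamma g_0h_0$. By Lemma~\ref{lem:four} it suffices to
find, for each splitting, constants $c,c'\ge0$ with
\[
\Lambda_+(wg^2)\ge c\,g_0^2,\qquad \Lambda_-(w'h^2)\ge c'h_0^2,\qquad
cc'\ge\gamma^2 .
\]

\emph{The splittings $(1,\Omega)$ and $(v\bar v,u\bar u)$.} Here $w'$ contains
the factor $u\bar u$, so the derivative term is a nonnegative multiple of
$h_0^2$. Discarding the integrals, which are nonnegative, we may take
\[
(c,c')=\tfrac{1-\delta}2\,(1,\ u_0v_0\bar v_0)\qquad\text{and}\qquad
(c,c')=\tfrac{1-\delta}2\,(v_0\bar v_0,\ u_0)
\]
respectively. In both cases $cc'\ge\gamma^2$ by the first inequality
in~\eqref{eq:gamma}.

\emph{The splitting $(\Omega,1)$.} The second inequality of
Lemma~\ref{lem:measure}, applied in each variable, gives
\[
\Lambda_+(\Omega g^2)\ge\frac{u_0}{2\rho}\Bigl(\frac\rho K\Bigr)^2g_0^2
=\frac{u_0\rho}{2K^2}\,g_0^2 .
\]
By the third inequality of that lemma and by completing the square, the first
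two terms of $\Lambda_-(h^2)$ satisfy
\begin{equation}\label{eq:absorb}
(1-\delta)u_0h_0h_1+\frac{\delta u_0}{2\rho}\int h(u,v_0)^2\,d\mu(u)
\;\ge\;-u_0|h_0h_1|+\frac{u_0^2\rho}{2Kv_0}\,h_1^2
\;\ge\;-\frac{Kv_0}{2\rho}\,h_0^2 .
\end{equation}
The last term of $\Lambda_-(h^2)$ is at least $mh_0^2/K=K^2v_0h_0^2/\rho$. So we
may take $c'=K^2v_0/(2\rho)$, and then $cc'=u_0v_0/4\ge\gamma^2$.

\emph{The splitting $(u\bar u,v\bar v)$.} The second inequality of
Lemma~\ref{lem:measure} in $u$ and the first in $v$ give $c=u_0/(2K^2)$. The
first two terms of $\Lambda_-(v\bar vh^2)$ equal $v_0\bar v_0$ times the left
side of~\eqref{eq:absorb}. Since $v_0\le\rho$, their sum is at least
$-\frac12Kv_0h_0^2$. The last term is at least $m\rho h_0^2/K=K^2v_0h_0^2$. So
we may take $c'=K^2v_0/2$, and again $cc'=u_0v_0/4\ge\gamma^2$. \qed

\subsection{The exact decomposition}

\begin{proposition}\label{prop:decomp}
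Under~\eqref{eq:range} there are $q_+,q_D\ge0$ and $q_-\ge\frac14$ such that
\begin{equation}\label{eq:decomp}
L_t:=(1-t)\bigl(W+q_+D_++q_-D_-+q_DD\bigr)
\end{equation}
has behaviour exactly $P_t$. Moreover, there is a number $\eps_W\le2K^4k^2t^2$
with
\[
W\bigl(\tfrac{1-A_0}2\bigr)=W\bigl(\tfrac{1-A_1}2\bigr)
=W\bigl(\tfrac{1-B_0}2\bigr)=\eps_W,\qquad
W\bigl(\tfrac{1-B_1}2\bigr)\le\eps_W .
\]
For fixed $k$, we have $L_t\to\frac12(D_++D_-)$ pointwise on $\cA$ as $t\to0$.
\end{proposition}

\begin{proof}
Definition~\ref{def:W} gives
\[
\Lambda_\pm(u)=\frac{u_0}2,\qquad
\Lambda_+(v)=\frac{v_0-u_0}2+\frac{u_0}2=\frac{v_0}2,\qquad
\chi=\frac{u_0\rho}2+\frac{u_0v_0}2+2\gamma=u_0v_0+\omega .
\]
So four of the seven coordinates already agree with~\eqref{eq:data}. The other
three are
\begin{gather*}
\Lambda_+(1)=\frac12-\frac{u_0}2\Bigl(\frac1{v_0}-\frac1\rho\Bigr)\le\frac12,
\qquad
\Lambda_-(v)=K^3v_0+\frac{u_0^2}{2\rho}\in[v_0,\,2K^3t^2],\\
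\eps_W:=\Lambda_-(1)=\frac{K^3v_0}\rho+\frac{\delta u_0}{2\rho}
\le\frac{2K^3v_0}\rho\le2K^4k^2t^2\le\frac18 .
\end{gather*}
The strategies $D_+,D_-,D$ contribute only to these three coordinates. We
match~\eqref{eq:data} by taking
\[
q_+=\tfrac12-\Lambda_+(1),\qquad q_D=\tau+\tfrac12v_0-\Lambda_-(v),\qquad
q_-=\tfrac12\bar v_0-\eps_W+\Lambda_-(v).
\]
Then $q_+\ge0$, $q_D\ge t-2K^3t^2\ge0$ and $q_-\ge\frac14$.

The weight that $W$ gives to the outcome $-1$ is $\Lambda_-(1)=\eps_W$ for
$A_0$ and $B_0$. It is $\Lambda_+(u)+\Lambda_-(\bar u)=\eps_W$ for $A_1$, and
$\Lambda_+(v)+\Lambda_-(\bar v)\le\eps_W$ for $B_1$.

For fixed $k$ the measure $\mu$ is fixed. As $t\to0$ we get
$\Lambda_+(g)\to\frac12g(0,0)$ and $\Lambda_-(g),\Lambda_0(g)\to0$, so
$W\to\frac12D_+$. Also $q_+,q_D\to0$ and $q_-\to\frac12$.
\end{proof}

\section{The matching certificate: what level $k$ does prove}\label{sec:cert}

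\begin{theorem}\label{thm:cert}
Let $n\ge1$ be an integer with $4n+6\le k$ and $nt\le\frac14$. Then
\[
1-G_k(P_t,A_0)\;\ge\;\frac{n^2t^2}{23}.
\]
\end{theorem}

\begin{proof}
Every functional in $\cC_k$ has the following two properties.
\begin{enumerate}
\item[(a)] If the polynomials $\phi_1,\phi_2$ are nonnegative on $[0,1]$ and
$\deg\phi_1+\deg\phi_2\le2n+2$, then $\Lambda_\pm(\phi_1(u)\phi_2(v))\ge0$.
Indeed, Fej\'er--Riesz gives $\phi_i=q_i^\ast q_i$, with $q_1$ a polynomial in
$A_1A_0$ and $q_2$ a polynomial in $B_1B_0$, and
$q_1q_2\Pi_\pm\in\cA_{4n+6}$.
\item[(b)] If $g,h$ have total degree at most $n-1$, then
$\Lambda_0(gh)^2\le\Lambda_+(wg^2)\,\Lambda_-(w'h^2)$ for each splitting. This
follows from~\eqref{eq:form}, because the elements~\eqref{eq:F} lie in
$\cA_{2n+6}$.
\end{enumerate}
Let $L^\pm\in\cC_k$ have a sum with behaviour $\widehat P_t$. Both are
nonnegative on the projection $1-\Pi$ and their sum vanishes on it, so both are
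aligned. Superscripts will refer to $L^\pm$. Symbols without a superscript
refer to the sum, which satisfies~\eqref{eq:data}. The unnormalized guessing
error is $\eps=\Lambda^+_-(1)+\Lambda^-_+(1)$. By (a),
$\Lambda_\pm(u\bar u)\le u_0/2$, and the same bound holds for each summand
$L^\pm$. Put $J=J_n(v)$.

\emph{Step 1: $\Lambda_0(1)$ is large.} By (a),
$(\Lambda_++\Lambda_-)(uv)\le u_0$. The value of $\chi$ and~\eqref{eq:sizes}
then give
\begin{equation}\label{eq:step1}
\Lambda_0(1)\ge\tfrac12(\omega-u_0)\ge\tfrac12(1-t^2)\,\omega
\ge\tfrac12(1-t^2)^2\sqrt{u_0v_0}\ge\tfrac25\sqrt{u_0v_0}.
\end{equation}

\emph{Step 2: multiplying by $J$ loses little.} Property (b) with $w=v\bar v$
and $g=h=1$ gives $\Lambda_0(1)^2\le\Lambda_+(v\bar v)\,u_0/2$.
By~\eqref{eq:step1}, $\Lambda_+(v\bar v)\ge\frac12(1-t^2)^4v_0$. Since
$\Lambda_+(v)=v_0/2$, we obtain $\Lambda_+(v^2)\le2t^2v_0$.

By~\eqref{eq:fejer}, $v\bar v(1-J)^2\le n^2v^2/3$ on $[0,1]$. Using (b) with
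$g=1-J$, $h=1$, and then (a), we find
\[
\Lambda_0(1-J)^2\le\frac{n^2}3\,\Lambda_+(v^2)\,\frac{u_0}2
\le\frac{n^2t^2}3\,u_0v_0\le\frac{u_0v_0}{48}.
\]
Together with~\eqref{eq:step1} this yields $\Lambda_0(J)\ge\frac14\sqrt{u_0v_0}$.

\emph{Step 3: a good guess makes $\Lambda_0(J)$ small.} We have
$v\bar vJ^2\le n^{-2}$ on $[0,1]$. Apply (b) to $L^+$ with the splitting
$(\Omega,1)$, and to $L^-$ with $(1,\Omega)$. With (a), this gives
\begin{align*}
\Lambda^+_0(J)^2&\le\Lambda_+^+(\Omega J^2)\,\Lambda^+_-(1)
\le\frac{u_0}{2n^2}\,\Lambda^+_-(1),\\
\Lambda^-_0(J)^2&\le\Lambda^-_+(1)\,\Lambda_-^-(\Omega J^2)
\le\frac{u_0}{2n^2}\,\Lambda^-_+(1).
\end{align*}
Hence $\Lambda_0(J)\le\sqrt{u_0\eps}/n$.

Steps 2 and 3 give $\eps\ge n^2v_0/16\ge n^2t^2/17$. The normalized error is
$(1-t)\eps\ge\frac3{68}n^2t^2\ge\frac1{23}n^2t^2$.
\end{proof}

\section{Proof of the Main Theorem, and consequences}\label{sec:assembly}

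\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The quantum values.} By Theorem~\ref{thm:rigid}, every realization of
$P_t$ has $\psi=\psi_S+\psi_D$. The two vectors lie in different eigenspaces of
$u$, which commutes with $O$ and with all operators on $E$. So the joint state
of the outcome of $O$ and the system $E$ is a mixture of two states. In the
first, of weight $1-t$, the outcome is uniform and independent of $E$. In the
second it is deterministic. Thus $G_Q\le\frac{1-t}2+t$, with equality when $E$
records the branch. Concavity gives $H(O|E)\ge1-t$. By measuring $u$ and $v$
and discarding $\psi'$, the parties obtain $\Phi$ with probability $1-t$. As
$\Phi$ has negativity $\frac12$, this proves (i).

\emph{The level-$k$ adversary.} Take $C=8K^6$. If~\eqref{eq:range} fails, then
$Ck^2t^2>\frac12$ and (ii) is trivial. Otherwise use~\eqref{eq:decomp}. Put the
term $W$ into $L^+$, and put each deterministic term into $L^+$ or $L^-$
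according to its value of $O$. The guess is wrong with probability at most
$\eps_W\le Ck^2t^2$.

\emph{Sharpness.} For $k\ge10$ apply Theorem~\ref{thm:cert} with
$n=\min\{\lfloor\frac{k-6}4\rfloor,\lfloor\frac1{4t}\rfloor\}$. Then
$nt\ge\frac1{13}\min\{1,kt\}$, and $23\cdot13^2<4000$. This proves (iii).

The two suprema follow from (i) and (ii) by letting $t\to0$ at fixed $k$.
\end{proof}

We turn to other device-independent quantities. Let $h_2$ denote the binary
entropy. For a functional $L$, define its partial transpose on products of an
Alice word and a Bob word by $L^\Gamma(w_Aw_B)=L(w_A^\ast w_B)$. The level-$k$
negativity bound of Moroder et al.~\cite{Moroder} is
\[
N_k(P)=\inf\bigl\{L_2(1):\ L_1-L_2\text{ has behaviour }P;\ \
L_1-L_2,\ L_1^\Gamma,\ L_2^\Gamma\text{ locally $k$-positive}\bigr\}.
\]

\begin{corollary}[entropy and entanglement]\label{cor:entropy}
Fix $k\ge2$.
\begin{enumerate}
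\item[(a)] Let $R$ be a convex function on $\cQ_k$ such that $R(P)$ is at most
the Shannon entropy of $A_0$ under $P$. Then $R(P_t)\le h_2(Ck^2t^2)$ whenever
$Ck^2t^2\le\frac12$.
\item[(b)] $N_k(P_t)\to0$ as $t\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Normalize the two functionals of an optimal decomposition in~\eqref{eq:G}.
On each of them the entropy of $A_0$ is $h_2$ of the conditional guessing
error. Convexity of $R$ and concavity of $h_2$ give
$R(P_t)\le h_2(1-G_k(P_t,A_0))$. Now use Theorem~\ref{thm:main}(ii).

(b) By Proposition~\ref{prop:decomp}, the moment matrix of $L_t^\Gamma$ on
$\cA_{k,k}$ tends to that of $\frac12(D_++D_-)$, which is positive
semidefinite. So its eigenvalues are at least $-\kappa_t$, with
$0\le\kappa_t\to0$. Let $\tr$ extract the coefficient of the empty word. Its
moment matrix is the identity, and $\tr^\Gamma=\tr$. Hence $L_2=\kappa_t\tr$
and $L_1=L_t+\kappa_t\tr$ are feasible.
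\end{proof}

\begin{remark}
Part (a) applies to any semidefinite minimization of $H(A_0|E)$ that admits
every level-$k$ functional, with a trivial adversary, at cost at most the
Shannon entropy. This includes the relaxations of Brown, Fawzi and
Fawzi~\cite{BFF} whose Alice--Bob words have length at most $k$: one takes the
adversary's operators to be scalars. In (b), the true limiting value $\frac12$
is the largest negativity that a behaviour in this scenario can require, since
each behaviour is a mixture of two-qubit ones.
\end{remark}

The failure does not depend on the vanishing probabilities of $P_t$, nor on the
use of full statistics.

\begin{corollary}[open sets and single inequalities]\label{cor:robust}
Fix $k\ge2$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] The set of $P\in\cQ$ with $G_Q(P,A_0)<\frac12+\eps$ and
$G_k(P,A_0)>1-\eps$ has nonempty interior in $\R^8$.
\item[(b)] There is a Bell functional all of whose quantum maximizers $P$ have
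$G_Q(P,A_0)<\frac12+\eps$, but whose maximal quantum value is also taken at a
point of $\cQ_k$ where $A_0=+1$ with probability at least $1-\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\cQ$ is compact, decompositions into quantum behaviours have convergent
subsequences. Hence $G_Q$ is upper semicontinuous.

(a) Choose $t$ so that $P_t$ satisfies both inequalities. For small $\theta>0$,
so does every point of the full-dimensional set $(1-\theta)P_t+\theta\cQ$. This
follows from semicontinuity of $G_Q$ and concavity of $G_k$.

(b) Fix $t$ satisfying~\eqref{eq:range}, and extend $\cI$ linearly to all
behaviours. Put $U=\frac12(1-\la A_1B_0\ra)\in[0,1]$ and
\[
\mathcal J=\kappa U-\cI-\nu\,(1-\la A_0B_0\ra),\qquad\kappa,\nu>0 .
\]
As $\nu\to\infty$, the quantum maximizers of $\mathcal J$ accumulate at
maximizers of $\kappa U-\cI$ on the aligned face, and the maximal values
converge. As $\kappa\to0$, the latter maximizers accumulate at those of $U$ on
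the zero set of $\cI$ in that face. By Theorem~\ref{thm:rigid} this zero set is
the triangle with vertices $S_t,D,D_+$, and $G_Q(S_t,A_0)=\frac12$. On the
triangle, $U$ is maximal only at $S_t$. So for small $\kappa$ and then large
$\nu$, all quantum maximizers have $G_Q<\frac12+\eps$, and the quantum maximum
lies in $[0,2\kappa]$.

By~\eqref{eq:Ivalues} and~\eqref{eq:decomp}, $\cI(W)=-q_-r\lam t$. Since
$0<W(1)\le1$, the value of $\mathcal J$ at $W/W(1)$ is at least $r\lam t/4$,
while $\mathcal J(D_+)=0$. If $8\kappa\le\eps r\lam t$, the quantum maximum is
therefore taken by a mixture of these two points that puts weight at least
$1-\eps$ on $D_+$.
\end{proof}

In the minimal scenario, a level $k\ge2$ certifies some randomness from every
nonlocal behaviour. Indeed, $G_k=1$ would decompose the behaviour into
no-signalling ones with a deterministic observable, and those are local. This
changes in the usual key-distribution scenario, where Bob has a third binary
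setting $B_2$. Define $G_k$ there by the same program~\eqref{eq:G}. Let $P_t'$
extend $P_t$ so that, for either $x$, the outcome of $B_2$ is that of $A_x$
flipped independently with probability $t$. This is consistent because
$\la A_0\ra=\la A_1\ra=-t$.

\begin{corollary}[exactly zero randomness with a third setting]\label{cor:zero}
For $0<t\le\frac14$ the behaviour $P_t'$ is quantum, and
$G_Q(P_t',B_2)\le\frac{1+3t}2$. Each of its realizations has key rate
$H(A_0|E)-H(A_0|B_2)\ge1-t-h_2(t)$. Nevertheless,
\[
G_k(P_t',B_2)=1\qquad\text{whenever }4K^4k^2t\le1 .
\]
\end{corollary}

\begin{proof}
To realize $P_t'$, measure $B_2=(1-2t)(\sigma_z+\lam\sigma_x)+\beta\sigma_y$ on
the branch $S_t$, with real $\beta$ chosen so that $B_2^2=1$. On this branch
$\la A_0B_2\ra=\la A_1B_2\ra=1-2t$ and $\la B_2\ra=0$. On the branch $D$,
output $-1$ with probability $1-t$.

Every realization of $P_t'$ restricts to one of $P_t$. A guess of $B_2$ is a
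guess of $A_0$ with additional error at most $t$, and $H(A_0|B_2)\le h_2(t)$.
So the quantum bounds follow from Theorem~\ref{thm:main}(i).

The condition on $k$ implies~\eqref{eq:range}. Split~\eqref{eq:decomp} into
$L^+=(1-t)(W+q_+D_+)$ and $L^-=L_t-L^+$, and put $e=(1-t)\eps_W\le t/2$. For
both $x$, the outcomes $A_x=(+1,-1)$ have weights $(\frac{1-t}2,e)$ under $L^+$
and $(0,\frac{1+t}2-e)$ under $L^-$. For $\theta\in[0,1]$ set
\[
\widetilde L^-=tL^++\theta L^-,\qquad
\widetilde L^+=(1-t)L^++(1-\theta)L^- .
\]
Extend $\widetilde L^\pm$ to words containing $B_2$ by substituting $B_2=\pm1$.
This substitution is a $\ast$-homomorphism that does not increase length, so it
preserves level-$k$ positivity.

Under the sum, the event $(A_x,B_2)=(+1,-1)$ has the required probability
$t\frac{1-t}2$. The event $(-1,-1)$ has probability $te+\theta(\frac{1+t}2-e)$.
Since $e\le t/2$, some $\theta\in[0,1]$ makes this equal to the required value
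$(1-t)\frac{1+t}2$. The sum then has behaviour $P_t'$, and each summand has a
deterministic outcome for $B_2$.
\end{proof}

\section{The mechanism: a Choi--Lam form at a maximally entangled state}
\label{sec:mechanism}

This section interprets the construction and is not needed for the proofs. Near
the critical tilt, the doubly-tilted functional rescales to the Motzkin
polynomial~\cite{Chat,Pak2}. Our inequality has a different limit. Both $p$ and
$r$ equal $t^2+O(t^4)$, so~\eqref{eq:phi} gives
\[
\lim_{t\to0}\frac{\varphi_+\varphi_--\xi\eta}{t^2}
=\xi^2+\xi\eta^2+\eta-3\xi\eta .
\]
With $\xi=X^2$ and $\eta=Y^2$ this is the dehomogenized Choi--Lam sextic
$X^4Z^2+Y^4X^2+Z^4Y^2-3X^2Y^2Z^2$, which is nonnegative but not a sum of
squares~\cite{CL}. Its zero $X=Y=Z$ corresponds to the state $\Phi$. The
measurement angles shrink as $t\to0$, but the entanglement does not. The
sum-of-squares obstruction is thus located at a point that carries a whole bit
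of randomness.

The flat face turns that obstruction into an error of order one. A quantum
adversary cannot use the strategy $D_-$, because $\cI(D_-)>0$ and no aligned
quantum behaviour has $\cI<0$ to compensate. But this margin is only
$r\lam t\sim t^6/2$. The witness violates $\cI\ge0$ by about half of it when
$kt$ is small. That is enough to give $D_-$ about half of the total weight, and
so to account for almost every outcome $-1$. The identity~\eqref{eq:rational},
which excludes the witness, divides by a polynomial that ranges from order
$t^6$ to order one on the square. It is not a certificate at any fixed level.

\section{Discussion}\label{sec:discussion}

\subsection{What remains open}

\emph{Joint outcomes.} One bit is the largest possible loss for a single binary
outcome. A pair of outcomes can hold two bits. We do not know whether a loss of
more than one bit persists at all levels in the minimal scenario.

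\emph{Exactness at fixed $t$.} Theorem~\ref{thm:cert} certifies a constant
amount of randomness at level $O(1/t)$. We have not shown that such a level
gives the exact value $\frac{1+t}2$. Nor does our example address the question,
raised in~\cite{Chat}, of one fixed Bell functional that every level misses.

\subsection{Placement}

The theorems of~\cite{Pak,Chat} exclude a level that is exact throughout the
CHSH scenario. Theorem~\ref{thm:main} excludes a level that gives any
nontrivial uniform additive guarantee for the guessing probability, so the size
of this failure cannot be increased further. The hierarchy remains sound: it
underestimates randomness, and the witness is not a physical attack. The
examples also lie close to the local set, with a CHSH violation of order $t^4$.
What they show is that a nearly vanishing bound at a fixed level, however high,
does not by itself imply that a behaviour has little randomness, key or
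entanglement.

\begin{thebibliography}{99}
\bibitem{Pak} A.~Pakhunov, \emph{No finite level of the NPA hierarchy is exact
for the doubly-tilted CHSH functional near the critical tilt},
arXiv:2607.13762 (2026).
\bibitem{Chat} A.~Chaturvedi, \emph{No finite NPA level characterizes the
complete quantum set in the simplest Bell scenario}, arXiv:2607.14569 (2026).
\bibitem{Pak2} A.~Pakhunov, \emph{A phase transition in the exactness of the
NPA hierarchy at the critical doubly-tilted CHSH functional},
arXiv:2607.13774 (2026).
\bibitem{NPA} M.~Navascu\'es, S.~Pironio, A.~Ac\'in, \emph{A convergent
hierarchy of semidefinite programs characterizing the set of quantum
correlations}, New J.\ Phys.\ \textbf{10}, 073013 (2008).
\bibitem{Gigena} N.~Gigena, E.~Panwar, G.~Scala, M.~Ara\'ujo, M.~Farkas,
A.~Chaturvedi, \emph{Self-testing tilted strategies for maximal loophole-free
nonlocality}, npj Quantum Inf.\ \textbf{11}, 82 (2025).
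\bibitem{NPS} O.~Nieto-Silleras, S.~Pironio, J.~Silman, \emph{Using complete
measurement statistics for optimal device-independent randomness evaluation},
New J.\ Phys.\ \textbf{16}, 013035 (2014).
\bibitem{BSS} J.-D.~Bancal, L.~Sheridan, V.~Scarani, \emph{More randomness from
the same data}, New J.\ Phys.\ \textbf{16}, 033011 (2014).
\bibitem{DW} I.~Devetak, A.~Winter, \emph{Distillation of secret key and
entanglement from quantum states}, Proc.\ R.\ Soc.\ A \textbf{461}, 207 (2005).
\bibitem{BE} P.~Borwein, T.~Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer (1995).
\bibitem{VW} G.~Vidal, R.~F.~Werner, \emph{Computable measure of entanglement},
Phys.\ Rev.\ A \textbf{65}, 032314 (2002).
\bibitem{Masanes} Ll.~Masanes, \emph{Extremal quantum correlations for $N$
parties with two dichotomic observables per site}, arXiv:quant-ph/0512100
(2005).
\bibitem{Wang} F.~Wang, \emph{The cost of direction in quantum Bell
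certification}, arXiv:2609.10162 (2026).
\bibitem{CP} A.~Chaturvedi, M.~Paw\l owski, \emph{Information causality defeats
every finite NPA level}, arXiv:2611.21371 (2026).
\bibitem{Fanizza} M.~Fanizza, L.~Kroell, A.~Mehta, C.~Paddock, D.~Rochette,
W.~Slofstra, Y.~Zhao, \emph{The NPA hierarchy does not always attain the
commuting operator value}, arXiv:2510.04943 (2025).
\bibitem{WWS} Y.~Wang, X.~Wu, V.~Scarani, \emph{All the self-testings of the
singlet for two binary measurements}, New J.\ Phys.\ \textbf{18}, 025021
(2016).
\bibitem{WBC} L.~Wooltorton, P.~Brown, R.~Colbeck, \emph{Device-independent
quantum key distribution with arbitrarily small nonlocality}, Phys.\ Rev.\
Lett.\ \textbf{132}, 210802 (2024).
\bibitem{Farkas} M.~Farkas, \emph{Unbounded device-independent quantum key
rates from arbitrarily small nonlocality}, Phys.\ Rev.\ Lett.\ \textbf{132},
210803 (2024).
\bibitem{Goh} K.~T.~Goh, J.~Kaniewski, E.~Wolfe, T.~V\'ertesi, X.~Wu, Y.~Cai,
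Y.-C.~Liang, V.~Scarani, \emph{Geometry of the set of quantum correlations},
Phys.\ Rev.\ A \textbf{97}, 022104 (2018).
\bibitem{BB} V.~Barizien, J.-D.~Bancal, \emph{Extremal Tsirelson inequalities},
Phys.\ Rev.\ Lett.\ \textbf{133}, 010201 (2024).
\bibitem{WXR} Y.~Wu, Xie Sicheng, R.~Ramanathan, \emph{Explicit construction of
the normal cone at every nonlocal extreme behaviour of $\mathcal Q_{2222}$ and
device-independent applications}, arXiv:2611.27413 (2026).
\bibitem{Moroder} T.~Moroder, J.-D.~Bancal, Y.-C.~Liang, M.~Hofmann,
O.~G\"uhne, \emph{Device-independent entanglement quantification and related
applications}, Phys.\ Rev.\ Lett.\ \textbf{111}, 030501 (2013).
\bibitem{BFF} P.~Brown, H.~Fawzi, O.~Fawzi, \emph{Device-independent lower
bounds on the conditional von Neumann entropy}, Quantum \textbf{8}, 1445
(2024).
\bibitem{CL} M.-D.~Choi, T.-Y.~Lam, \emph{Extremal positive semidefinite
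forms}, Math.\ Ann.\ \textbf{231}, 1 (1977).
\end{thebibliography}
\end{document}
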